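# A Short Proof that Non-Resonant Analytic Lyapunov Subcenter Manifolds of Mechanical Systems Are Weak Eigenmanifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an analytic conservative mechanical system at a nondegenerate minimum of its potential. Each non-resonant linear mode continues to a Lyapunov subcenter manifold (LSM), an analytic disc of nested periodic orbits. By a theorem of Wotte, Sachtler, Albu-Schäffer, Stramigioli and Della Santina, these orbits swing between two points of rest, and the points of rest form one connected curve. The configuration paths have no self-intersections near the equilibrium, and none at all for two degrees of freedom. We give a short proof that applies to a disc of any size. It rests on one observation: on the LSM, the vanishing of the whole velocity is locally equivalent to the vanishing of one of its components. We also recover their result that a point reflection symmetry forces every orbit through the equilibrium configuration, without their hypothesis on other fixed points of the reflection.

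## 1 Introduction

A robot can perform a periodic task with little effort if the task is close to a free oscillation of its mechanics. For design, one wants to know which features of these oscillations follow from the form of the equations alone. Pick-and-place tasks, for example, call for motions that come to a full stop twice per period.

Wotte et al. [1] study this question for conservative mechanical systems (CMs), whose Hamiltonian is

$$H(x,P)=\tfrac12 M(x)^{-1}(P,P)+V(x). \tag{1}$$

They take $H$ analytic and consider the Lyapunov subcenter manifold (LSM) of a non-resonant mode at a nondegenerate minimum of $V$. Their main theorem [1, Thm. 6] describes its orbits and its *generator*, the set of its points with $P=0$. The proof first transfers time reversal from the system to the LSM, and then to each orbit. It obtains brake points from a characterization of symmetric orbits. Separate arguments treat the generator, the limit of small amplitudes, and the ways in which a self-intersection could appear.

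We start from the generator instead, and show that it has a local equation

$$\dot f=0 \tag{2}$$

on the LSM, for a single function $f$ of the configuration. At the equilibrium $f$ is the modal coordinate, and at other brake points it is $V$. The rest follows from two consequences of (2).

- The curve of brake points through the equilibrium crosses the flow and has no end. It therefore meets every orbit twice.
- By Rolle's theorem, a short piece of an orbit cannot revisit a configuration without braking in between. This controls self-intersections.

Under the hypotheses above, and for any analytic disc of nested periodic orbits tangent to the mode, this note provides:

1. A proof of all four assertions of [1, Thm. 6] from (2) (Theorem 6). It needs no theorem on the propagation of symmetries, no passage to the linear limit and no list of possible transitions.
2. A short proof of the Rosenberg property [1, Thm. 11] (Theorem 7). The spatial symmetry is needed only near the equilibrium, and its other fixed points play no role.

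Sec. 2 fixes the setting and Sec. 3 constructs the generator. Sec. 4 states the two theorems, Sec. 5 gives an example and Sec. 6 concludes. Appendix A completes the proofs. Appendix B contains two supplements that the main argument does not require.

### 1.1 Related literature

Nonlinear normal modes go back to Rosenberg [2]. Eigenmanifolds and their generators were introduced for multi-body systems by Albu-Schäffer and Della Santina [3]. Local existence and uniqueness of LSMs is Lyapunov's classical theorem, which we use in Kelley's analytic form [4]; see also [5]. As in [1], it supplies the object under study. It says nothing about symmetry or brake points.

Devaney [6] proved the reversible version of Lyapunov's theorem, which gives symmetric periodic orbits near the equilibrium. Lamb and Roberts [7] survey reversible systems, and [8, 9] treat further symmetric cases. These center theorems are local and do not address self-intersections along a continued family. Bakker [10] studies families of brake orbits under nondegeneracy conditions. No such condition is imposed on the orbits here.

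Several of our ingredients are known. Lemma 3 is classical [7, 11]. So is the fact that energy conservation and reversibility make the velocities at a double point independent; see Rademacher [11]. The idea of using this fact to continue embeddedness in dimension two is from [1]. That paper also applies the regular level set theorem to a function closely related to $\dot V$, once all orbits are known to brake. Our change is to prove that $\dot V=0$ locally *implies* $P=0$, and to use this both to produce the brake points and to exclude self-intersections.

## 2 Preliminaries and problem statement

### 2.1 Notation

The configuration manifold $\mathcal Q$ has dimension $n$, and $\pi:T^*\mathcal Q\to\mathcal Q$ is the projection. Trajectories of (1) are written $\zeta(t)=(x(t),P(t))$. An *orbit* is a non-constant trajectory, *period* means minimal period, and a *brake point* is a point of an orbit with $P=0$.

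For a function $f$ on an open subset of $\mathcal Q$, its derivative along the flow is the function $\dot f=M^{-1}(\mathrm df,P)$ on phase space. It vanishes wherever $P=0$.

### 2.2 Conservative mechanical systems

Throughout, we make the assumptions of [1, Thm. 4]:

- $\mathcal Q$, the Riemannian metric $M$ and the potential $V$ are real analytic.
- At a point $\bar x$, $\mathrm dV=0$ and $\operatorname{Hess}V>0$.
- The eigenvalues $\omega_0^2,\dots,\omega_{n-1}^2$ of $M^{-1}\operatorname{Hess}V$ at $\bar x$ satisfy $\omega_k/\omega_0\notin\mathbb Z$ for $k\ge1$.

Let $q=(q_0,\dots,q_{n-1})$ be Riemannian normal coordinates at $\bar x$ along an orthonormal eigenbasis. Then $(q,\dot q)$ is an analytic chart around the equilibrium $\bar\zeta=(\bar x,0)$, and the linearized equations are $\ddot q_k=-\omega_k^2q_k$. Let $E_0$ be the $(q_0,\dot q_0)$-plane.

### 2.3 Lyapunov subcenter manifolds

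**Theorem 1 (Lyapunov; see [4]).** *There is an analytic invariant surface through $\bar\zeta$ tangent to $E_0$. Any two such surfaces agree near $\bar\zeta$.*

Our proofs use only the uniqueness, whose short proof is recalled in Appendix B.1.

On this surface $H$ has a nondegenerate minimum at $\bar\zeta$. By the Morse lemma, the nearby level sets are concentric circles in a suitable chart, and each is a periodic orbit. The following definition covers this small disc and its continuations to large amplitude.

**Definition 2 (LSM).** An LSM is an embedded analytic surface $\mathcal M\subset T^*\mathcal Q$, tangent to $E_0$ at $\bar\zeta$, with a homeomorphism onto the open unit disc under which $\bar\zeta$ is the center and every circle about the center is a periodic orbit.

Such polar coordinates on $\mathcal M$ are also used in [1, Sec. 3.2 and App. A.1]. The radius

$$r:\mathcal M\setminus\{\bar\zeta\}\to(0,1)$$

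is a continuous, open and proper map whose fibers are the orbits. The energy need not be monotone in $r$. Appendix B.2 treats discs that are only smooth but are assumed unique as a whole.

### 2.4 Time reversal

Let $\sigma_1(x,P)=(x,-P)$. If $\zeta(t)$ is a trajectory, so is $\sigma_1\zeta(-t)$.

**Lemma 3.** *Let $\zeta$ be an orbit of period $T$ with $P(0)=0$. Then $\sigma_1\zeta(t)=\zeta(-t)$, and $P(t)=0$ exactly for $t\in\frac T2\mathbb Z$. In particular, a periodic orbit has either no brake point or exactly two.*

**Proof.** The trajectories $\zeta(t)$ and $\sigma_1\zeta(-t)$ agree at $t=0$, hence always. Therefore

$$P(t)=0\iff\zeta(t)=\zeta(-t)\iff 2t\in T\mathbb Z.\qquad\square$$

### 2.5 Problem statement

Fix an LSM $\mathcal M$ and put

$$\mathcal R=\{(x,P)\in\mathcal M: P=0\}.$$

We ask three questions.

1. Is $\mathcal R$ a connected curve that meets every orbit?
2. When is the configuration path of an orbit a simple arc?
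3. When does that path contain $\bar x$?

## 3 Brake points of Lyapunov subcenter manifolds

### 3.1 Local equations

**Lemma 4.**

*(a) There is a neighborhood $U_0$ of $\bar\zeta$ in $\mathcal M$, mapped diffeomorphically by $(q_0,\dot q_0)$ onto a disc about $0$, in which $\mathcal R=\{\dot q_0=0\}$.*

*(b) Let $a\ne\bar\zeta$ be a non-isolated point of $\mathcal R$. In a neighborhood of $a$ in $\mathcal M$ we have $\mathcal R=\{\dot V=0\}$, and this set is an analytic arc transverse to the flow.*

**Proof.** (a) Near $\bar\zeta$, the surface $\mathcal M$ is a graph over a disc in $E_0$:

$$q=g(q_0,\dot q_0),\qquad \dot q=h(q_0,\dot q_0). \tag{3}$$

The map $\sigma_1(q,\dot q)=(q,-\dot q)$ takes it to another analytic invariant graph tangent to $E_0$. By uniqueness the two graphs agree on a small disc. So $h$ is odd in $\dot q_0$, and $\dot q_0=0$ implies $\dot q=0$. The converse is trivial.

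(b) The point $a=(x,0)$ is not an equilibrium, so $\mathrm dV(x)\neq0$ and

$$\ddot V(a)=-M^{-1}(\mathrm dV,\mathrm dV)<0.$$

Near $a$, the zero set of $\dot V$ in $\mathcal M$ is therefore an analytic arc $\Sigma$ transverse to the flow. It contains all points of $\mathcal R$ near $a$. The kinetic energy is thus an analytic function on $\Sigma$ whose zeros accumulate at $a$. It vanishes identically, so $\Sigma\subset\mathcal R$. $\square$

### 3.2 The generator

**Proposition 5.** *The set $\mathcal R$ is a closed analytic submanifold of $\mathcal M$, diffeomorphic to a line. Each of the two components $\mathcal R_\pm$ of $\mathcal R\setminus\{\bar\zeta\}$ meets every orbit of $\mathcal M$ exactly once. The period $T(a)$ of the orbit through $a\in\mathcal R_+$ is analytic in $a$.*

**Proof.** The non-isolated points of $\mathcal R$ form a closed subset of $\mathcal M$. By Lemma 4, this subset is a one-dimensional analytic submanifold without boundary and contains $\bar\zeta$. Let $C$ be its component through $\bar\zeta$, and let $B$ be any component of $C\setminus\{\bar\zeta\}$.

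Since $B$ is closed in $\mathcal M\setminus\{\bar\zeta\}$ and $r$ is proper, $r(B)$ is closed in $(0,1)$. Since $B$ is transverse to the flow, the orbits through $B$ fill an open set, so $r(B)$ is also open. Hence $r(B)=(0,1)$, which means that $B$ meets every orbit.

In particular $C$ is not compact. So $C$ is a line, and $C\setminus\{\bar\zeta\}$ has two components. Each gives a brake point on every orbit, and Lemma 3 allows no more than two. Thus $\mathcal R=C$, and each component meets each orbit once.

Finally, by Lemma 3, $T(a)/2$ is the time of first return to $\mathcal R_+\cup\mathcal R_-$. This curve is analytic, transverse to the flow and closed in $\mathcal M\setminus\{\bar\zeta\}$. The return time is therefore analytic by the implicit function theorem. $\square$

## 4 Properties induced by symmetry

### 4.1 Time symmetry

**Theorem 6 (Eigenmanifolds; [1, Thm. 6]).** *Under the assumptions of Sec. 2.2, every LSM $\mathcal M$ has the following properties.*

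1. *Immersion: for each orbit $\zeta$ in $\mathcal M$, the path $\pi(\zeta(\mathbb R))$ is the image of an immersion $c_\zeta:[0,1]\to\mathcal Q$.*
2. *Embedding: $c_\zeta$ is an embedding for all orbits in an invariant neighborhood $\mathcal M'\subset\mathcal M$ of $\bar\zeta$. If $\dim\mathcal Q=2$, one can take $\mathcal M'=\mathcal M$.*
3. *Brake points: each orbit has exactly two brake points. They lie over $c_\zeta(0)$ and $c_\zeta(1)$ and are half a period apart.*
4. *Generator: the brake points and $\bar\zeta$ together form a connected one-dimensional submanifold of $\mathcal M$.*

**Proof.** See Appendix A.1.

In the terminology of [1], $\mathcal M$ is a weak Eigenmanifold and $\mathcal M'$ is an Eigenmanifold. An immersion is required there to be regular only on $(0,1)$. Ours is also regular at the endpoints.

### 4.2 Time and spatial symmetry

**Theorem 7 (Rosenberg manifolds; cf. [1, Thm. 11]).** *Assume in addition that a diffeomorphism $\varphi$, defined near $\bar x$, preserves $M$ and $V$, fixes $\bar x$, and has derivative $-\mathrm{id}$ there. Then every orbit of $\mathcal M$, started at a brake point and with period $T$, satisfies*

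$$x(T/4)=x(3T/4)=\bar x.$$

*If $c_\zeta$ is an embedding, these are the only visits to $\bar x$ in a period.*

**Proof.** See Appendix A.2.

In [1], $\varphi$ is a global involution, and a further hypothesis rules out other fixed points. Neither condition is needed here. For self-intersecting paths, neither our proof nor that of [1] excludes additional visits to $\bar x$.

## 5 Example

Take a double pendulum with unit point masses, lengths and gravity. In joint angles $\theta$ on the two-torus,

$$M=\begin{pmatrix}3+2\cos\theta_2&1+\cos\theta_2\\ 1+\cos\theta_2&1\end{pmatrix},\qquad V=-2\cos\theta_1-\cos(\theta_1+\theta_2).$$

At $\theta=0$ the squared frequencies are $2\pm\sqrt2$. The frequency ratios are $\sqrt2\pm1$, so both modes are non-resonant. By Theorem 6, every orbit of either LSM traces a simple arc on the torus, however far the LSM is continued as an analytic disc.

The symmetry $\theta\mapsto-\theta$ has the four fixed points $\{0,\pi\}^2$. By Theorem 7, every orbit passes through $\theta=0$ a quarter period after braking. No energy bound is needed to keep the other three fixed points out of reach.

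## 6 Conclusion

On an analytic LSM of a non-resonant mode, the $n$ equations $P=0$ reduce locally to one regular equation $\dot f=0$. Following its zero set gives the generator and all brake points, and Rolle's theorem controls self-intersections. Under a point reflection symmetry, the Rosenberg property extends from small orbits to the whole LSM by analytic continuation along the generator.

## References

[1] Y. P. Wotte, A. Sachtler, A. Albu-Schäffer, S. Stramigioli, C. Della Santina. Symmetric Lyapunov subcenter manifolds for periodic regulation of mechanical systems. arXiv:2505.13064, 2025.

[2] R. M. Rosenberg. On nonlinear vibrations of systems with many degrees of freedom. *Adv. Appl. Mech.* 9 (1966), 155–242.

[3] A. Albu-Schäffer, C. Della Santina. A review on nonlinear modes in conservative mechanical systems. *Annu. Rev. Control* 50 (2020), 49–71.

[4] A. Kelley. Analytic two-dimensional subcenter manifolds for systems with an integral. *Pacific J. Math.* 29 (1969), 335–350.

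[5] R. de la Llave, F. Kogelbauer. Global persistence of Lyapunov-subcenter-manifolds as spectral submanifolds under dissipative perturbations. arXiv:1809.00924, 2018.

[6] R. L. Devaney. Reversible diffeomorphisms and flows. *Trans. Amer. Math. Soc.* 218 (1976), 89–113.

[7] J. S. W. Lamb, J. A. G. Roberts. Time-reversal symmetry in dynamical systems: a survey. *Physica D* 112 (1998), 1–39.

[8] C. A. Buzzi, J. S. W. Lamb. Reversible Hamiltonian Liapunov center theorem. *Discrete Contin. Dyn. Syst. Ser. B* 5 (2005), 51–66.

[9] R. Alomair, J. Montaldi. Periodic orbits in Hamiltonian systems with involutory symmetries. arXiv:1507.01392, 2015.

[10] L. F. Bakker. One-parameter families of brake orbits in dynamical systems. *Colloq. Math.* 82 (1999), no. 2.

[11] H.-B. Rademacher. Periodic orbits of reversible Lagrangian systems without self-intersections and Mañé genericity. arXiv:2602.17833, 2026.

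[12] H. Whitney. Differentiable even functions. *Duke Math. J.* 10 (1943), 159–160.

## Appendix A: Proofs

By Proposition 5, the orbits of $\mathcal M$ are labeled by the points $a$ of the connected curve $\mathcal R_+$. Write $\zeta_a=(x_a,P_a)$ for the orbit with $\zeta_a(0)=a$.

### A.1 Proof of Theorem 6

Properties 3 and 4 follow from Proposition 5 and Lemma 3, with $c_\zeta$ as defined next.

**Immersion.** For an orbit $\zeta=\zeta_a$ of period $T$, set

$$c_\zeta\big(\sin^2(\pi t/T)\big)=x_a(t),\qquad 0\le t\le T/2.$$

The image is the whole path, since $x_a$ is even and $T$-periodic. The map is regular on $(0,1)$, since $\dot x_a\ne0$ on $(0,T/2)$.

Near $t=0$, both $\sin^2(\pi t/T)$ and $x_a(t)$, read in a chart, are even. They are therefore analytic functions of $t^2$. Their derivatives with respect to $t^2$ are nonzero at $0$, in the second case because $\ddot x_a(0)=-M^{-1}\mathrm dV\neq0$. So $c_\zeta$ is regular at $0$, and likewise at $1$. By compactness, it is an embedding exactly when $x_a$ is injective on $[0,T/2]$.

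**Embedding near the equilibrium.** Choose $\varepsilon$ so that $\mathcal M'=\{\bar\zeta\}\cup\{r<\varepsilon\}$ lies in $U_0$. For an orbit in $\mathcal M'$, Lemma 4(a) gives $\dot q_0\ne0$ on $(0,T/2)$. So $q_0$ is strictly monotone on $[0,T/2]$, and $x_a$ is injective there.

**Embedding for $\dim\mathcal Q=2$.** Let $S$ be the set of $a\in\mathcal R_+$ such that

$$x_a(s)=x_a(t)\quad\text{for some }0\le s<t\le T(a)/2. \tag{4}$$

We have just seen that $S\neq\mathcal R_+$. We show that $S$ is open and closed in $\mathcal R_+$, and hence empty.

*$S$ is open.* The two velocities in (4) have equal length, by conservation of energy. If they were linearly dependent, they would be equal or opposite. Lemma 3 would then give $\zeta_a(s)=\zeta_a(\pm t)$, which is impossible because $0<t\mp s<T(a)$.

So the velocities are independent. In particular they are nonzero, and $0<s<t<T(a)/2$. As $\dim\mathcal Q=2$, the map $(s,t)\mapsto x_a(s)-x_a(t)$, read in a chart, has invertible derivative at this solution. By the implicit function theorem and the continuity of $T$, (4) is solvable for all nearby $a$.

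*$S$ is closed.* Every point of $\mathcal M$ has a neighborhood in which $\mathcal R=\{\dot f=0\}$ for some function $f$ of the configuration. At points of $\mathcal R$, none of which is isolated, this is Lemma 4. At any other point, take a coordinate with $\dot f\ne0$.

Let $(a_k,s_k,t_k)$ satisfy (4), with $a_k\to a\in\mathcal R_+$. Along a subsequence, $s_k\to s$ and $t_k\to t$, where $0\le s\le t\le T(a)/2$ and $x_a(s)=x_a(t)$.

Suppose $s=t$, and choose a neighborhood and a function $f$ as above at $\zeta_a(s)$. For large $k$, this neighborhood contains $\zeta_{a_k}([s_k,t_k])$. The function $f(x_{a_k}(\cdot))$ has equal values at $s_k$ and $t_k$. Rolle's theorem gives a zero of $\dot f$, hence a brake point, at a time in $(s_k,t_k)\subset(0,T(a_k)/2)$. This contradicts Lemma 3. So $s<t$, and $a\in S$. $\square$

### A.2 Proof of Theorem 7

The isometry $\varphi$ takes geodesics to geodesics, so in normal coordinates it is $q\mapsto-q$. Near $\bar\zeta$, therefore, $-q(-t)$ is a solution whenever $q(t)$ is. Apply the proof of Lemma 4(a) to the map $(q,\dot q)\mapsto(-q,\dot q)$. It shows that $g$ in (3) is odd in $q_0$. After shrinking $U_0$, the equation $q_0=0$ thus implies $q=0$ on $U_0$.

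The two halves of the $q_0$-axis in $U_0$ are $\mathcal R_\pm\cap U_0$. An orbit $\zeta_a$ contained in $U_0$ travels from one half to the other in time $T/2$. So $q_0$, and with it $q$, vanishes at some $t_*\in(0,T/2)$. Then

$$q(t_*+t)=-q(t_*-t),$$

because both sides are solutions with the same initial data. It follows that $\dot q(2t_*)=\dot q(0)=0$, and Lemma 3 gives $t_*=T/4$.

The analytic map $a\mapsto x_a(T(a)/4)$ on the connected curve $\mathcal R_+$ thus equals $\bar x$ for $a$ near $\bar\zeta$. Hence it equals $\bar x$ for all $a$. Since $x_a$ is even and $T$-periodic, also $x_a(3T/4)=\bar x$. If $x_a$ is injective on $[0,T/2]$, there are no other visits. $\square$

## Appendix B: Additional material

### B.1 Uniqueness in Theorem 1

This is the standard comparison of Taylor series. Let $u=(q_0,\dot q_0)$, let $w$ collect the other coordinates, and write the dynamics as

$$\dot u=A_0u+N_0(u,w),\qquad \dot w=A_1w+N_1(u,w),$$

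where $N_0,N_1$ vanish to second order. An invariant graph $w=W(u)=O(|u|^2)$ satisfies

$$DW\,\big(A_0u+N_0(u,W)\big)=A_1W+N_1(u,W).$$

Suppose two analytic solutions differ, and let $G\neq0$ be the homogeneous term of lowest degree in their difference. Subtracting the two equations and comparing terms of that degree gives $DG\,A_0u=A_1G$. Hence $G(e^{tA_0}u)=e^{tA_1}G(u)$.

At $t=2\pi/\omega_0$ we have $e^{tA_0}=I$, while the eigenvalues $e^{\pm2\pi i\omega_k/\omega_0}$ of $e^{tA_1}$ differ from $1$. So $G=0$, a contradiction. $\square$

### B.2 Smooth discs

One may also read "unique LSM" in [1] as a smooth disc that is unique as a whole, and so equals its image under the symmetries. Both theorems hold in this reading too. Precisely, replace analyticity of $\mathcal M$ by smoothness together with $\sigma_1\mathcal M=\mathcal M$. For Theorem 7, let $\varphi$ be a global involution preserving $M$ and $V$ whose cotangent lift $\sigma_2$ preserves $\mathcal M$.

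Lemma 4(a) and its analogue in A.2 are then immediate, and Proposition 5 holds with "smooth" for "analytic". Three steps change. Two of them use, as does [1, Thm. 5], that an increasing involution of an interval is the identity.

- In Lemma 4(b), $\sigma_1$ restricts to an involution of a subarc of $\Sigma$ around $a$. It has more than one fixed point, so it is increasing and hence the identity. Thus $P=0$ on the subarc.
- At the endpoints of $c_\zeta$, use that a smooth even function of $t$ is a smooth function of $t^2$ [12].
- In the last paragraph of A.2, $\sigma_2$ induces an increasing involution of the interval of radii, so it preserves each orbit. It exchanges $\mathcal R_\pm$, since its derivative at $\bar\zeta$ is $-\mathrm{id}$. Hence $\sigma_2\zeta_a(t)=\zeta_a(t+T/2)$, and $\varphi$ fixes $x_a(T/4)$. This point depends continuously on $a$ and equals $\bar x$ for small orbits. As $\bar x$ is an isolated fixed point of $\varphi$, it equals $\bar x$ for all $a$.
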